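# A COUNTING PROOF OF THE MARGIN DISTRIBUTION BOUND FOR DEEP NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalization bound for the Optimal margin Distribution Network (ODN) was derived by a PAC-Bayesian perturbation analysis. In this paper we give a one-page proof that uses no perturbations. The interlayer cushion is at most the inverse square root of the width, so it suffices to count the error patterns of the network, and we count them by calculus and linear algebra. The statement needs a correction: with an absolute hidden constant, the printed bound is false. For networks whose input layer is counted in the width, we prove the printed formula with an explicit constant, and we show that this constant cannot be improved in general beyond logarithmic factors. We also prove, with an absolute constant and a gain of one factor of the depth, the bound that the original calculation gives when no factor is dropped.

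## 1 INTRODUCTION

Margins have long been used to explain why large models generalize. For deep networks, Bartlett et al. (2017) bound the risk through a product of spectral norms, and Neyshabur et al. (2018) reach a similar bound by perturbing the weights. Arora et al. (2018) replace the product by noise-stability parameters called cushions. Their guarantee concerns a compressed network and assumes interlayer smoothness. The paper *Optimal Margin Distribution Network* (ODN, 2018) combines the last two approaches. Its Theorem 1 bounds the risk of the uncompressed network by the cushions and two margin parameters, with no smoothness assumption. A later version (Lyu et al., 2022) states a different bound, using validation data and interlayer smoothness, which we do not treat.

The only argument we know for the ODN theorem is the original one. On top of the PAC-Bayesian theorem, it needs a derandomization lemma, a Jacobian perturbation bound, a matrix tail inequality, a rebalancing of the layers and a grid of priors. We replace the PAC-Bayesian theorem by the textbook VC inequality, and everything else by two short lemmas that are proved in full.

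Our ingredients come from an older line of work. Bartlett et al. (1998; 2019) count activation patterns layer by layer, and the estimate in our Lemma 2 is the multi-class form of the bound in the 2019 paper. They rely on the theorem of Warren (1968). We only need a cruder estimate, which we prove directly with a deformation taken from the critical point method of real algebraic geometry (Basu et al., 2006). Neyshabur et al. (2018) already compare their own bound with the VC dimension. What we add is the reduction of the ODN theorem to counting, together with examples that delimit the sense in which it holds.

We do not prove the printed statement with an absolute constant and an unrestricted input dimension, because Section 4 refutes it. Each qualification in our Theorem 1 is shown there to be necessary. The proof of Theorem 1 does not use these examples.

## 2 MARGIN DISTRIBUTION LOSS

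Let $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$, and let $\mathbb S$ consist of $m$ independent samples from a distribution on $\mathcal X\times\mathcal Y$. Fix an architecture with $L$ layers, each having at most $\rho$ output units. For weights $w=(W_1,\dots,W_L)$ and the ReLU $\phi$, put

$$f^1(x)=W_1x,\qquad f^i(x)=W_i\phi(f^{i-1}(x)),\qquad f_w=f^L .$$

The expression $\phi(f^0(x))$ stands for $x$.

The output margin at $(x,y)$ is $f_{w,y}(x)-\max_{j\ne y}f_{w,j}(x)$. The ODN paper normalizes it by the length of its gradient in $x$ when defining the loss, but perturbs the unnormalized outputs in its analysis. All our results hold for both choices of margin, which we denote by $\gamma$. For $r>\theta>0$, the empirical margin distribution loss is

$$\widehat L_{r,\theta}(f_w)=\frac1m\,\#\{(x,y)\in\mathbb S:\ \gamma(x,y)\notin(r-\theta,\,r+\theta)\},$$

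where an undefined margin counts as a loss. Counting ties as errors, define the error set

$$E_w=\{(x,y):\ f_{w,y}(x)\le f_{w,j}(x)\text{ for some }j\ne y\}.$$

Its probability is the risk $L_0(f_w)$, and its frequency in $\mathbb S$ is $\widehat L_0(f_w)$. No point of $E_w$ has a positive margin, so $\widehat L_0\le\widehat L_{r,\theta}$.

## 3 ANALYSIS

A family of sets shatters $t$ points if it cuts out all $2^t$ of their subsets, and its VC dimension is the largest such $t$. The only result we import is the VC inequality (Vapnik & Chervonenkis, 1971) in its standard sharp form (Talagrand, 1994; Shalev-Shwartz & Ben-David, 2014, Theorem 6.8). There is an absolute constant $C_0$ such that, for a family of VC dimension at most $d$, where $d\ge1$, with probability at least $1-\delta$ every member $E$ satisfies

$$\Pr[E]\le\frac{\#\{z\in\mathbb S:z\in E\}}m+C_0\sqrt{\frac{d+\ln(1/\delta)}m}.\tag{1}$$

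To apply it to networks, we count sign patterns of polynomials, and then repeat the count once for each layer.

**Lemma 1.** *Let $M,N,L\ge1$, and let $p_1,\dots,p_M$ be real polynomials of degree at most $L$ on $\mathbb R^N$. Then the pattern $(\mathbf 1[p_j(w)>0])_{j\le M}$ takes at most $(2ML+1)^N$ values.*

**Lemma 2.** *If $n\le\rho$, the family $\{E_w\}$ has VC dimension at most $18V$, where $V=L^2\rho^2\ln(L\rho)$.*

Next we recall the three parameters of Arora et al. (2018), in the form used by the ODN paper.

**Definition 1.** *(Layer Cushion). $\mu_i$ is the greatest number for which $\mu_i\|W_i\|_F\|\phi(f^{i-1}(x))\|_2\le\|f^i(x)\|_2$ holds throughout $\mathbb S$.*

**Definition 2.** *(Interlayer Cushion). For $i<j$, let $J^{i,j}_x$ be the Jacobian of $f^j$ with respect to $f^i$, evaluated at $f^i(x)$. Then $\mu_{i,j}$ is the greatest number for which $\mu_{i,j}\|J^{i,j}_x\|_F\|\phi(f^{i-1}(x))\|_2\le\|f^j(x)\|_2$ holds throughout $\mathbb S$, and*

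$$\mu_{i\to}=\min\Big\{\frac1{\sqrt\rho},\ \min_{j>i}\mu_{i,j}\Big\}.$$

**Definition 3.** *(Activation Contraction). $c$ is the least number for which $\|f^i(x)\|_2\le c\|\phi(f^i(x))\|_2$ holds in every layer and throughout $\mathcal X$.*

We abbreviate

$$\kappa=\frac{r+\theta}{r-\theta},\qquad s_i=\frac{\|W_i\|_F^2}{\|W_i\|_2^2},\qquad \nu_i=\frac1{\mu_i\mu_{i\to}},\qquad K=c^2\kappa^2L^2\rho\ln(L\rho)\sum_{i=1}^Ls_i\nu_i .$$

A bound containing an infinite or undefined parameter is regarded as vacuous. With its hidden constant written as $A$, the ODN theorem says that, with probability at least $1-\delta$, every $w$ satisfies

$$L_0(f_w)\le\widehat L_{r,\theta}(f_w)+A\sqrt{\frac Km+\frac{\ln(Lm/\delta)}{m(r-\theta)^2}}.\tag{2}$$

The original derivation treats $\mu_i\mu_{i\to}$ as a constant when it chooses the noise level $\sigma$, so its $A$ depends on the cushions. If all layers have spectral norm $\beta$, its perturbation condition allows $\sigma$ of order $\beta/\big(c\kappa\sqrt{\rho\ln(L\rho)}\sum_i\nu_i\big)$. With no factor dropped, its divergence term $|w|^2/2\sigma^2$ is therefore of order

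$$K_*=c^2\kappa^2\rho\ln(L\rho)\Big(\sum_{i=1}^L\nu_i\Big)^2\sum_{i=1}^Ls_i .$$

The derivation also uses $n\le\rho$, since its inequality (5) applies a tail bound for $\rho\times\rho$ matrices to every layer. Under the same convention we prove both forms of the bound.

**Theorem 1.** *(Generalization Bound). There is an absolute constant $C$ with the following property. Let $n\le\rho$ and $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $w$ and all $r>\theta>0$,*

$$L_0(f_w)\le\widehat L_{r,\theta}(f_w)+C\sqrt{\frac{K_*/L+\ln(1/\delta)}m},\tag{3}$$

*and inequality (2) holds with*

$$A=C\max\Big\{1,\ \frac{\rho^{1/4}}{\sqrt L},\ r-\theta\Big\}\ \le\ C\max\Big\{\min_i\sqrt{\nu_i},\ r-\theta\Big\}.\tag{4}$$

*The entry $r-\theta$ can be omitted from (4) whenever $\delta\ge e^{-V}$.*

Appendix A proves both lemmas and the theorem.

**Remark.** *The constant in (4) is absolute when $\rho\le L^2$ and $r-\theta\le1$. Inequality (3) also holds with $K_*$ replaced by the quantity $K_2$ obtained from $K$ by squaring each $\nu_i$, which is the power of the cushions used by Arora et al. (2018). We need neither of the conditions $\|f_w(x)\|_2\le r+\theta$ and $\|W_L\|_2=1$ that the ODN paper imposes before its Lemma 2.*

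## 4 NECESSITY OF THE CORRECTIONS

Theorem 1 qualifies the printed statement in three ways: $A$ may grow with the width, the input dimension is restricted, and $A$ may grow with $r-\theta$. None of these is caused by our method.

**Theorem 2.** *For either margin, there are three sequences of binary classification problems on which (2) can hold for all $w$ with probability at least $1-\delta$ only if, respectively:*

*(a) $A=\Omega(\rho^{1/4}/\ln^2\rho)$, where $n\le\rho\to\infty$, $L=\Theta(\ln\rho)$ and $(r,\theta,\delta)=(1,\frac23,\frac12)$;*

*(b) $A=\Omega(\sqrt n/\ln^2n)$, where $\rho=4$, $n\to\infty$, $L=\Theta(\ln n)$ and $(r,\theta,\delta)=(1,\frac23,\frac12)$;*

*(c) $A=\Omega(r-\theta)$, where $n=\rho=L=4$, $\kappa=5$ and $r-\theta\to\infty$.*

*The networks that force these bounds have $c\le2$, $\nu_i=O(\sqrt\rho)$ and $\|W_L\|_2=1$, and they satisfy $\|f_w(x)\|_2\le r+\theta$ on a ball containing the data.*

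The networks store the training set in very small weights and then double the stored bit in each layer. Every doubling step is saturated on the data, so the Jacobians do not register the amplification. Appendix B gives the details. It also shows that the same networks violate the perturbation bound (Lemma 2) of the ODN paper. Hence restoring the dropped factors in the original argument would not by itself prove a bound in terms of $K_*$.

## 5 CONCLUSIONS

Once its constant is stated correctly, the ODN bound follows from the cap $\mu_{i\to}\le1/\sqrt\rho$ and an elementary count of sign patterns. The proof also shows that $K_*$ is never smaller than the parameter-counting quantity $V$. In our examples $K$ is much smaller than $V$, but there the printed bound fails with an absolute constant. Improving on counting with these parameters therefore calls for further information, such as interlayer smoothness.

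## A PROOF OF LEMMA 1, LEMMA 2 AND THEOREM 1

**Proof of Lemma 1.**

Choose one witness in $\mathbb R^N$ for each pattern. Subtract a small positive constant from every $p_j$, so that the witnesses keep their patterns and no $p_j$ vanishes at a witness. Put $D=ML$ and

$$F(w)=\prod_{j=1}^Mp_j(w)^2-\varepsilon\sum_{l=1}^Nw_l^{2D+2},$$

with $\varepsilon>0$ so small that $F>0$ at all witnesses.

The product has degree at most $2D$, so $F\to-\infty$ at infinity. Hence, for each witness $w^*$, the function $F$ attains a maximum on the closed set $\{w:p_j(w)p_j(w^*)\ge0\text{ for all }j\}$. This maximum is positive, so no $p_j$ vanishes at a maximizer. The maximizer is therefore an interior point, and so it is a critical point of $F$ with the same pattern as $w^*$. We obtain a set $Z$ of critical points, one for each pattern.

On $Z$, the equation $\partial F/\partial w_l=0$ expresses $w_l^{2D+1}$ as a polynomial of smaller total degree. By repeated substitution, every polynomial agrees on $Z$ with one of degree at most $2D$ in each variable. Every function on the finite set $Z$ is the restriction of a polynomial, so comparing dimensions gives $|Z|\le(2D+1)^N$. ∎

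**Proof of Lemma 2.**

There are at most $L\rho^2$ weights. Fix $t\ge1$ labeled points, and reveal layer by layer which units are positive at which points. Once this is known below layer $i$, each coordinate of $f^i$ at each point is a fixed polynomial in $w$ of degree at most $i$. In the last layer, reveal instead which differences $f_{w,y}-f_{w,j}$ are positive. This determines which points lie in $E_w$.

Each of the $L$ steps involves at most $t\rho$ polynomials, so by Lemma 1 it has at most $(3tL\rho)^{L\rho^2}$ outcomes. Put $R=L\rho\ge2$ and $\tau=t/R^2$. If the points are shattered, then $2^t\le(3tR)^{R^2}$. Using $\tau/2\le2^{\tau/2}$ and $6\le R^3$, we get

$$2^\tau\le3R^3\tau\le R^6\,2^{\tau/2}.$$

Thus $t\le12R^2\log_2R\le18V$. ∎

**Proof of Theorem 1.**

By (1), Lemma 2 and $\widehat L_0\le\widehat L_{r,\theta}$, with probability at least $1-\delta$ all $w,r,\theta$ satisfy

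$$L_0(f_w)\le\widehat L_{r,\theta}(f_w)+C_0\sqrt{\frac{18V+\ln(1/\delta)}m}.\tag{5}$$

If $f_w$ vanishes on all of $\mathbb S$, then $\widehat L_{r,\theta}=1$ and there is nothing to prove. Otherwise $\|W_iz\|_2\le\|W_i\|_F\|z\|_2$ gives $\mu_i\le1$, and $\|\phi(z)\|_2\le\|z\|_2$ gives $c\ge1$. Definition 2 then gives $\nu_i\ge\sqrt\rho$. Since also $\kappa,s_i\ge1$,

$$V\le\frac{K_*}L,\qquad V\le\frac{K_2}L,\qquad V\le\frac{\sqrt\rho}L\,K .$$

Take $C=5C_0$. Inserting the first two inequalities in (5) proves (3) and its variant in the Remark. Inserting the third, together with $\ln(1/\delta)\le\ln(Lm/\delta)$, proves (2) with the constant (4). If $\delta\ge e^{-V}$, the numerator in (5) is at most $19V$, so the entry $r-\theta$ is not needed. ∎

## B PROOF OF THEOREM 2

**The networks.** Let $q=2^d\ge2$ and $1\le p\le q$, and set $n=1+p+q$, $\rho=2p+2$ and $L=2d+2$. Write inputs as $x=(x_0,u,v)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$. The distribution is uniform on the $pq$ points $x^{ab}=(1,e_a,e_b)$, all with label $1$. Pairs of basis vectors are also the inputs in the lower bounds of Bartlett et al. (1998; 2019).

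For a table $B\in\{0,1\}^{p\times q}$, define

$$z=\frac{2u+2Bv-3x_0\mathbf 1}q,\qquad f^1=(x_0,z,-x_0,-z),\qquad t=\phi(x_0),\qquad g_1=\frac1q\sum_{j=1}^p\phi(z_j).$$

Put $\alpha_i=2^{i-1}/q^2$, so that $\alpha_{L-1}=1$. For $1\le i\le L-2$, let

$$f^{i+1}=(t,\ 4g_i-\alpha_it,\ 4g_i-3\alpha_it),\qquad g_{i+1}=\phi(4g_i-\alpha_it)-\phi(4g_i-3\alpha_it),$$

and finally let

$$f^L=\frac{2g_{L-1}-t}{3\sqrt2}\,(1,-1).$$

Both $t$ and $g_i$ are linear in $\phi(f^i)$, with $t$ its first coordinate, so this is a ReLU network. Its last matrix is $(1,-1)^\top(-1,2,-2)/(3\sqrt2)$, which has spectral norm $1$. For every input we have $g_1\ge0$ and $0\le g_{i+1}\le\alpha_{i+1}t$. Hence $\|f^L(x)\|_2\le|x_0|/3$.

**Margins.** At $x^{ab}$, each $qz_j$ lies in $\{1,-1,-3\}$, and it is positive exactly when $j=a$ and $B_{ab}=1$. Thus $g_1=\alpha_1B_{ab}$. By induction $g_i=\alpha_iB_{ab}$, and for $i\le L-2$,

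$$f^{i+1}(x^{ab})=\begin{cases}(1,\,3\alpha_i,\,\alpha_i)&B_{ab}=1,\\(1,\,-\alpha_i,\,-3\alpha_i)&B_{ab}=0.\end{cases}$$

No pre-activation is zero, and the last two coordinates have the same sign. Therefore the identity

$$g_{i+1}=\alpha_{i+1}B_{ab}\,t\tag{6}$$

persists under small changes of $f^i$. In particular $f^L=(2B_{ab}-1)x_0(1,-1)/(3\sqrt2)$ near $x^{ab}$.

If $B_{ab}=0$, the point is misclassified. If $B_{ab}=1$, its output margin is $\sqrt2/3$ and its normalized margin is $1$. With $r=1$ and $\theta=2/3$, both lie in $(r-\theta,r+\theta)$. Moreover $\kappa=5$, and $\|f^L\|_2\le r+\theta$ on the ball of radius $5$.

**Cushions.** Since $\alpha_i\le1/2$ for $i\le L-2$, the formulas give

$$\|W_1\|_F^2\le2+\frac{2p(4q+13)}{q^2}\le23,\qquad\|W_2\|_F^2=1+\frac{32p}{q^2}+10\alpha_1^2\le20,$$

and $\|W_i\|_F^2=65+10\alpha_{i-1}^2\le68$ for $2<i<L$. Every $W_i$ with $i<L$ has an entry equal to $1$. So all layers satisfy $1\le\|W_i\|_2\le\|W_i\|_F\le9$, and $s_i\le81$.

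At a data point, $\|x\|_2^2=3$ and $2\le\|f^1\|_2^2\le2+18p/q^2\le11$. Also $1\le\|f^i\|_2^2\le7/2$ for $1<i<L$, and $\|f^L\|_2=1/3$. All these vectors have norm in $[1/3,4]$, so $\mu_i\ge1/108$.

The Jacobian $J^{i,i+1}$ is $W_{i+1}$ with some columns set to zero, so its Frobenius norm is at most $9$. For $j\ge i+2$, identity (6) and homogeneity show that locally $f^j=t\,f^j(x^{ab})$, where $t$ is the first coordinate of $f^i$. Hence $\|J^{i,j}\|_F\le4$. It follows that $\mu_{i,j}\ge1/108$ for all $i<j$, and so $\nu_i\le108^2\sqrt\rho$. This estimate of $\nu_i$ is unchanged if Definition 2 includes $j=i$ with $J^{i,i}=I$, or if it uses $f^i(x)$ in place of $\phi(f^{i-1}(x))$ as in Arora et al. (2018).

For every $x\in\mathbb R^n$, the coordinates of $f^1$ and of $f^L$ come in opposite pairs. In any other layer the first coordinate is $t\ge0$, and the negative part has squared norm at most $\frac52t^2$. Thus $c\le2$. Uniformly in $B$ and $\mathbb S$, we conclude that

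$$K=O\big(L^3\rho^{3/2}\ln(L\rho)\big).$$

**The three cases.** Given $\mathbb S$, set $B_{ab}=1$ exactly when $x^{ab}$ occurs in $\mathbb S$. Then $\widehat L_{r,\theta}=0$, and $L_0\ge1/2$ whenever $\mathbb S$ contains at most half of the points.

(a) Take $p=q$, $m=q^2/2$ and $\delta=1/2$. Every sample gives $L_0\ge1/2$, while the expression under the root in (2) is $O(\rho^{-1/2}\ln^4\rho)$.

(b) Take $p=1$, $m=q/2$ and $\delta=1/2$. Every sample gives $L_0\ge1/2$, while the expression under the root is $O(n^{-1}\ln^4n)$.

(c) Take $p=1$, $q=2$ and $\delta=2^{-m}$, and multiply the inputs, $r$ and $\theta$ by $\sqrt m$. Both margins scale by $\sqrt m$, and $K=O(1)$ is unchanged. With probability $2^{1-m}>\delta$, the sample contains only one of the two points, so $L_0=1/2$. The expression under the root is $K/m+9\ln(4m2^m)/m^2=O(1/m)$. Hence $A=\Omega(\sqrt m)=\Omega(r-\theta)$. ∎

**The original perturbation bound.** Lemma 2 of the ODN paper asserts that perturbations with $\|U_i\|_2\le\|W_i\|_2/L$ move the output by $O\big(c(r+\theta)\sum_i\nu_i\|U_i\|_2/\|W_i\|_2\big)$. In case (a), change the entry $B_{ab}$ of one training point from $1$ to $0$. Only $W_1$ changes, and $\|U_1\|_2=2\sqrt2/q$, which is admissible for large $q$. The asserted bound is $O(q^{-1/2})$, but the output at $x^{ab}$ moves by $2/3$.
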